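# One local damping stabilizes every smooth curved Bresse beam for generic elastic constants, at an exact polynomial rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a clamped planar Bresse beam with arbitrary smooth curvature. Its constants are those of a homogeneous material: longitudinal and rotation waves have the same speed, and shear waves are slower. One frictional damping acts on the shear angle, on any set of positive measure, possibly inside a straight part of the beam. Assume that the beam is not entirely straight. For all but finitely many thicknesses, and for each of these all but countably many shear stiffnesses, we prove that the energy of data in the domain of the generator decays at the exact uniform rate $t^{-1/k}$. The integer $k$ is given by an explicit recursion. It equals $1$ if and only if the tangent angle is not constant on the union of the damped set and the two ends. The exponent $k$ is unbounded over all shapes, and exceptional stiffnesses do occur. For analytic curved beams, the bound $1/t$ holds without exceptional constants.

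# I. Abridged version

## 1. Introduction

This note concerns the internal stabilization of a planar elastic beam of arbitrary shape by a single local damping of the shear angle. The motion is governed, in $(0,L)\times(0,\infty)$, by the Bresse system

$$
\begin{aligned}
\rho_1\varphi_{tt}-\kappa(\varphi_x+\psi+l\omega)_x-\kappa_0l(\omega_x-l\varphi)&=0,\\
\rho_2\psi_{tt}-b\psi_{xx}+\kappa(\varphi_x+\psi+l\omega)+a(x)\psi_t&=0,\\
\rho_1\omega_{tt}-\kappa_0(\omega_x-l\varphi)_x+\kappa l(\varphi_x+\psi+l\omega)&=0,
\end{aligned}\tag{1}
$$

with clamped ends:

$$\varphi=\psi=\omega=0\quad\text{at }x=0,L.\tag{2}$$

The unknowns are the transverse displacement $\varphi$, the shear angle $\psi$ and the longitudinal displacement $\omega$. The curvature $l\in C^\infty([0,L];\mathbb R)$ may vanish and change sign. The tangent angle is the real number $\theta(x)=\int_0^x l$. We assume that $a\in L^\infty(0,L)$, $a\ge0$ and $\int_0^La>0$, and we denote by $S$ the support of the measure $a\,dx$.

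For a homogeneous beam, $\rho_1=\rho\mathsf A$, $\rho_2=\rho\mathsf I$, $\kappa_0=\mathsf{EA}$, $b=\mathsf{EI}$ and $\kappa=\kappa'\mathsf{GA}$, with $\kappa'\mathsf G<\mathsf E$ (see [9]). Here $\rho$ is the density, $\mathsf E$ and $\mathsf G$ are the elastic moduli, $\kappa'$ is the shear factor, and $\mathsf A$, $\mathsf I$ are the area and second moment of the section. After dividing by $\mathsf{EA}$ and rescaling time, we assume throughout that

$$\rho_1=\kappa_0=1,\qquad \rho_2=b>0,\qquad 0<\kappa<1.\tag{3}$$

Thus $b=\mathsf I/\mathsf A$ measures the thickness and $\kappa=\kappa'\mathsf G/\mathsf E$ the shear stiffness.

The stabilization results known to us treat circular arcs, for which $l$ is a positive constant. For constant $a$, Alabau-Boussouira, Muñoz Rivera and Almeida Júnior [3] obtained exponential decay when the three wave speeds agree and polynomial decay otherwise. Fatori and Monteiro [7] examined optimality for this damping. Noun and Wehbe [10] localized the damping to an interval. For unequal speeds they bounded the energy by $C/t$ if $\kappa=\kappa_0$ and by $C/\sqrt t$ if $\kappa\ne\kappa_0$, the latter being the physical case. They also pointed to the question of optimality. Other local frictional dampings are treated in [1, 12]. For systems of two wave equations, damping and coupling with disjoint supports are considered in [2], and integral conditions on the coupling appear in the controllability results of [4].

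Curvature is the only link between $\omega$ and the damping, and the method of [10] needs it to be nonzero where the damping acts. We ask which shapes are stabilized, and how the shape determines the rate. Under (3), and for generic $b$ and $\kappa$, we show that every shape except the straight one is polynomially stabilized, wherever the damping is placed. We also determine the exact rate.

The proof has three parts. A WKB expansion identifies the rate with the order of vanishing of some formal series. The coefficients of these series are polynomials in $1/b$ whose leading terms are moments of $l$, so they cannot all vanish identically. Finally, the remaining undamped modes are excluded by continuing them to complex values of $\kappa$.

We now fix the functional setting. Set $X=(\varphi,\psi,\omega)$ and

$$\gamma=\varphi_x+\psi+l\omega,\qquad N=\omega_x-l\varphi,\qquad \mu=\kappa/b,$$

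$$\mathcal LX=(-\kappa\gamma_x-lN,\ -\psi_{xx}+\mu\gamma,\ -N_x+\kappa l\gamma).$$

Let $\|\cdot\|$ be the norm of $L^2(0,L)$ and $\|V\|_b^2=\|V_1\|^2+b\|V_2\|^2+\|V_3\|^2$. The complex energy space $\mathcal H=(H_0^1)^3\times(L^2)^3$ carries the norm

$$\|(X,V)\|_{\mathcal H}^2=\kappa\|\gamma\|^2+b\|\psi_x\|^2+\|N\|^2+\|V\|_b^2,$$

which is equivalent to the usual one by Gronwall's lemma. With $\mathbf e_1,\mathbf e_2,\mathbf e_3$ the standard basis, define

$$\mathcal A_0(X,V)=(V,-\mathcal LX),\qquad \mathcal Bg=(0,b^{-1}\sqrt a\,g\,\mathbf e_2),\qquad \mathcal A=\mathcal A_0-\mathcal B\mathcal B^*,$$

where $D(\mathcal A)=D(\mathcal A_0)=(H^2\cap H_0^1)^3\times(H_0^1)^3$. The operator $\mathcal A_0$ is skew-adjoint and $\mathcal B^*(X,V)=\sqrt a\,V_2$. Hence $\mathcal A$ generates a contraction semigroup, which solves (1)–(2). It has compact resolvent and is invertible. The energy $E(t)=\frac12\|e^{t\mathcal A}U_0\|_{\mathcal H}^2$ satisfies $E'(t)=-\int_0^La|\psi_t|^2$.

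Let $\mathcal N$ be the closed span of the *undamped modes*, that is, the eigenvectors of $\mathcal A$ with imaginary eigenvalue. These are annihilated by $\mathcal B^*$, so they are also eigenvectors of $\mathcal A_0$ and $\mathcal A^*$. Therefore $\mathcal N$ and $\mathcal N^\perp$ are invariant, the energy is conserved on $\mathcal N$, and the part of $\mathcal A$ in $\mathcal N^\perp$ has no imaginary spectrum. We put

$$\mathcal E(t)=\sup\{E(t):\ U_0\in D(\mathcal A)\cap\mathcal N^\perp,\ \|U_0\|_{D(\mathcal A)}\le1\}.$$

## 2. Energy decay rate

If $l\equiv0$, the longitudinal equation decouples and its energy is conserved. Our main result says that, for generic constants, this is the only obstruction.

**Theorem 2.1 (Stabilization of curved beams).** *Assume (3) and $l\not\equiv0$. There are an integer $m$ and a finite set $\Sigma\subset(0,\infty)$, depending only on $l$ and $S$, with the following property. For each $b\notin\Sigma$ and all but countably many $\kappa\in(0,1)$, we have $\mathcal N=\{0\}$, the energy of every solution tends to zero, and there are an integer $1\le k\le m$ and constants $c,C>0$ such that*

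$$c\,t^{-1/k}\le\mathcal E(t)\le C\,t^{-1/k},\qquad t\ge1.$$

*If $l$ changes sign at most $n$ times, one can take $m\le2n+1$. If $\theta$ is not constant on $S\cup\{0,L\}$, one can take $m=1$ and $\Sigma=\emptyset$.*

The exponent is the *index* $k\in\{1,2,\dots,\infty\}$ of Definition 3.2, which is computed from $l,S,b,\kappa$ by differentiations and quadratures. It governs the decay for nongeneric constants as well.

**Theorem 2.2 (Exact decay rate).** *Assume (3), and let $k$ be the index.*

1. *If $k<\infty$, then $\dim\mathcal N<\infty$ and $\mathcal E(t)\le Ct^{-1/k}$ for $t\ge1$.*
2. *If $\dim\mathcal N<\infty$ and $\kappa^{-1/2}\notin\mathbb N$, then for every integer $1\le m\le k$ there is $c_m>0$ such that $\mathcal E(t)\ge c_mt^{-1/m}$ for $t\ge1$.*
3. *We have $k=1$ if and only if $\theta$ is not constant on $S\cup\{0,L\}$.*

Under the hypotheses of part 2, no shape does better than $1/t$, and a shape that fails the condition of part 3 does no better than $1/\sqrt t$.

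**Corollary 2.3 (Analytic beams).** *Assume (3), and let $l\not\equiv0$ be real analytic on $[0,L]$. For all $b$ and $\kappa$ there is $C$ such that $E(t)\le Ct^{-1}\|U_0\|^2_{D(\mathcal A)}$ for $U_0\in D(\mathcal A)$ and $t\ge1$. The rate is optimal if $\kappa^{-1/2}\notin\mathbb N$.*

For a clamped circular arc satisfying (3), this replaces the bound $1/\sqrt t$ of [10] by $1/t$.

The last theorem shows that Theorem 2.1 admits no exponent independent of the shape, and that exceptional values of $\kappa$ occur.

**Theorem 2.4 (Slow decay and undamped modes).** *Assume (3).*

1. *If $S\ne[0,L]$, then for every $m$ there is a smooth $l\not\equiv0$ whose index exceeds $m$ for all $b$ and $\kappa$.*
2. *Given $b$, $\kappa$ and $\lambda>0$, there are $L>2$ and $l\in C_c^\infty(1,2)$, $l\not\equiv0$, such that $i\lambda$ is an eigenvalue of $\mathcal A$ whenever $S\subset[0,1]$.*

We do not know whether the set $\Sigma$ is needed for the polynomial stability in Theorem 2.1.

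# II. Detailed version

## 3. High-frequency solutions and the index

For $\lambda\ge1$, write $h=1/\lambda$ and $z=1/(i\lambda)$. Put $r=\kappa^{-1/2}>1$. Constants in the estimates are independent of $\lambda$. We first study, without boundary conditions, the equation

$$\mathcal LX=\lambda^2X.\tag{4}$$

We have $\mathcal LX=-DX''+D_1X'+D_0X$, where $D=\operatorname{diag}(\kappa,1,1)$ and $D_0,D_1$ are smooth real matrices. Let $|||X|||=\sup_{[0,L]}(|X|+h|X'|)$.

**Lemma 3.1.** *Suppose that $Y=(Y_1,Y_2)$ satisfies*

$$Y_1'=i\lambda Y_2+R_1,\qquad DY_2'=i\lambda Y_1+D_1Y_2+zD_0Y_1+R_2.\tag{5}$$

*Then $\sup|Y|\le C(|Y(y)|+\|(R_1,R_2)\|_{L^1})$ for every $y\in[0,L]$. In particular,*

$$|||X|||\le C\big(|X(y)|+h|X'(y)|+h\|(\mathcal L-\lambda^2)X\|_{L^1}\big).\tag{6}$$

*Proof.* The terms with the factor $i\lambda$ cancel in the derivative of $|Y_1|^2+DY_2\cdot\overline{Y_2}$, so Gronwall's lemma applies uniformly in $\lambda$. For (6), take $Y=(X,zX')$. Then $R_1=0$ and $R_2=-z(\mathcal L-\lambda^2)X$. □

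Insert $X=e^{\sigma x/z}(F,P,W)$ in (4), and put $G=F'+P+lW$ and $H=W'-lF$. We obtain

$$
\begin{aligned}
(1-\kappa\sigma^2)F&=\sigma z\,[\kappa(F'+G)+lW]+z^2[\kappa G'+lH],\\
(1-\sigma^2)P&=\sigma z\,[2P'-\mu F]+z^2[P''-\mu G],\\
(1-\sigma^2)W&=\sigma z\,[2W'-(1+\kappa)lF]+z^2[H'-\kappa lG].
\end{aligned}\tag{7}
$$

We solve (7) in formal series $F=\sum_{j\ge0}F_j(x)z^j$, and likewise for $P,W,G,H$. Terms with negative index are zero. For $\sigma=1$ the equations read

$$
\begin{aligned}
(1-\kappa)F_j&=\kappa(F_{j-1}'+G_{j-1})+lW_{j-1}+\kappa G_{j-2}'+lH_{j-2},\\
2P_j'&=\mu(F_j+G_{j-1})-P_{j-1}'',\\
2W_j'&=(1+\kappa)lF_j+\kappa lG_{j-1}-H_{j-1}'.
\end{aligned}\tag{8}
$$

Let $x_0=\min S$. Unless stated otherwise, $(F,P,W)$ denotes the *axial series*: the solution of (8) with $(F_0,P_0,W_0)=(0,0,1)$ and $P_j(x_0)=W_j(x_0)=0$ for $j\ge1$. Its coefficients are real and smooth, and

$$F_1=\frac{1+\kappa}{1-\kappa}\,l,\qquad P_1=2\nu\,\big(\theta-\theta(x_0)\big),\qquad\text{where }\nu=\frac{\mu}{2(1-\kappa)}.\tag{9}$$

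For an end $\xi\in\{0,L\}$, define the formal series

$$\Phi_\xi(z)=\frac{F(\xi,z)}{W(\xi,z)},\qquad \Psi_\xi(z)=\frac{P(\xi,z)}{W(\xi,z)}.$$

They have real coefficients and no constant term.

**Definition 3.2.** The index $k$ is the least integer $j\ge1$ for which one of the following holds:

- $P_j$ is not identically zero on $S$;
- $j$ is odd, and the coefficient of $z^j$ in $\Psi_0$ or $\Psi_L$ is nonzero;
- $j$ is even, and the coefficient of $z^{j-1}$ in $\Phi_0$ or $\Phi_L$ is nonzero.

If there is no such integer, then $k=\infty$.

These are the three ways in which an axial wave is detected. It may carry a rotation through $S$, or emit a rotation wave at an end, or emit a shear wave at an end.

**Lemma 3.3.** *Fix $n\ge2$. For large $\lambda$, equation (4) has solutions $X^{\rm a}_\pm$, $X^{\rm b}_\pm$, $X^{\rm s}_\pm$, continuous in $\lambda$, with $X_-=\overline{X_+}$ in each pair, such that in the norm $|||\cdot|||$*

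$$X^{\rm a}_\pm=e^{\pm i\lambda x}\sum_{j\le n}(\pm z)^j(F_j,P_j,W_j)+O(h^n),$$

$$X^{\rm b}_\pm=e^{\pm i\lambda x}\mathbf e_2+O(h),\qquad X^{\rm s}_\pm=e^{\pm ir\lambda x}\mathbf e_1+O(h),\qquad \psi^{\rm s}_\pm=\pm\frac{r\mu z}{r^2-1}e^{\pm ir\lambda x}+O(h^2).$$

*They form a basis of the solutions of (4). With $\Phi_\xi$ and $\Psi_\xi$ truncated at degree $n$,*

$$\varphi^{\rm a}_\pm(\xi)=\Phi_\xi(\pm z)\,\omega^{\rm a}_\pm(\xi)+O(h^n),\qquad \psi^{\rm a}_\pm(\xi)=\Psi_\xi(\pm z)\,\omega^{\rm a}_\pm(\xi)+O(h^n).\tag{10}$$

*Proof.* For $X^{\rm a}_+$ use the axial series. For $X^{\rm b}_+$ solve (8) with leading term $(0,1,0)$. For $X^{\rm s}_+$ take $\sigma=r$ in (7). The last two equations then give $P_j$ and $W_j$ in terms of earlier coefficients, and the first gives $F_j'$. We may start with $(1,0,0)$, and then $P_1=r\mu/(r^2-1)$.

In each case, truncation at degree $n$ leaves a residual $O(h^{n-1})$ in (4). By (6), the exact solution with the same Cauchy data at $0$ differs from the truncated one by $O(h^n)$. The six vectors $(X,hX')(0)$ converge to a basis of $\mathbb C^6$. Finally, (10) follows from the first expansion. □

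## 4. Polynomial stability of the system

The set $S$ has no isolated point. A continuous function vanishes $a\,dx$-almost everywhere exactly when it vanishes on $S$. The proof of Theorem 2.2 rests on three lemmas.

**Lemma 4.1.** *Suppose that $k<\infty$. For large $\lambda$, every solution of (4) satisfies*

$$|||X|||\le C\lambda^k\varepsilon,\qquad\text{where }\varepsilon=\|\sqrt a\,\psi\|+|X(0)|+|X(L)|.$$

*Proof.* Apply Lemma 3.3 with $n=k+1$ and write

$$X=\sum_\pm\big(w_\pm X^{\rm a}_\pm+p_\pm X^{\rm b}_\pm+f_\pm X^{\rm s}_\pm\big).$$

It suffices to prove

$$h^k|w|+|p|+h|f|\le C\varepsilon.\tag{11}$$

On $S$ we have $\psi^{\rm a}_\pm=(\pm z)^ke^{\pm i\lambda x}(P_k+O(h))$.

Suppose first that $P_k\not\equiv0$ on $S$. Since $P_k(x_0)=0$, the functions $1$ and $P_k$ are independent in $L^2(a\,dx)$. By the Riemann–Lebesgue lemma, the Gram matrix in this space of

$$e^{\pm i\lambda x}P_k,\qquad e^{\pm i\lambda x},\qquad e^{\pm ir\lambda x}$$

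converges to a positive definite matrix. Perturbing these functions by $O(h)$ does not change the limit. This gives (11).

Suppose now that $P_k=0$ on $S$. The same argument, applied to the last four functions, gives

$$|p|+h|f|\le C\delta,\qquad\text{where }\delta=\varepsilon+h^{k+1}|w|.$$

At an end $\xi$, put $u_\pm=w_\pm\omega^{\rm a}_\pm(\xi)$, and note that $|\omega^{\rm a}_\pm(\xi)|=1+O(h)$. By (10), the three components of $X(\xi)$ yield

$$
\begin{aligned}
u_++u_-&=O(\delta),\\
\Psi_\xi(z)u_++\Psi_\xi(-z)u_-&=O(\delta),\\
\Phi_\xi(z)u_++\Phi_\xi(-z)u_-&=O(\delta/h).
\end{aligned}
$$

Hence

$$\big(|\Psi_\xi(z)-\Psi_\xi(-z)|+h\,|\Phi_\xi(z)-\Phi_\xi(-z)|\big)\,|u_+|\le C\delta.$$

By the definition of $k$, the bracket is at least $ch^k$ at one of the ends. Thus $h^k|w|\le C\varepsilon+Ch^{k+1}|w|$, and (11) follows for small $h$. □

The next step passes from observability to a resolvent bound. See [6] for abstract results of this kind.

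**Lemma 4.2.** *Suppose that $k<\infty$. For real $\lambda$ with $|\lambda|$ large, $i\lambda\in\rho(\mathcal A)$ and $\|(i\lambda-\mathcal A)^{-1}\|\le C|\lambda|^{2k}$.*

*Proof.* By conjugation we may take $\lambda>0$. Let $U=(X,V)\in D(\mathcal A)$ and $(i\lambda-\mathcal A)U=\mathcal F=(f,g)$. Dissipation gives

$$\|\sqrt a\,V_2\|^2\le\|\mathcal F\|_{\mathcal H}\|U\|_{\mathcal H}.$$

The pair $Y=(V,X')$ solves (5) with

$$R_1=-f',\qquad R_2=zD_0f+b^{-1}aV_2\mathbf e_2-g.$$

Put $\delta=\|\mathcal F\|_{\mathcal H}+\|\sqrt a\,V_2\|$. Let $\tilde X$ be the solution of (4) with $(\tilde X,z\tilde X')(0)=Y(0)$. Lemma 3.1 gives $\sup|Y-(\tilde X,z\tilde X')|\le C\delta$. Since $V$ vanishes at both ends, Lemma 4.1 applies to $\tilde X$ with $\varepsilon\le C\delta$. Therefore

$$\|U\|_{\mathcal H}\le C\sup|Y|\le C\lambda^k\big(\|\mathcal F\|_{\mathcal H}+\|\mathcal F\|_{\mathcal H}^{1/2}\|U\|_{\mathcal H}^{1/2}\big).$$

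It follows that $\|U\|_{\mathcal H}\le C\lambda^{2k}\|\mathcal F\|_{\mathcal H}$. In particular $i\lambda$ is not an eigenvalue, so it belongs to $\rho(\mathcal A)$. □

**Lemma 4.3.** *Suppose that $\dim\mathcal N<\infty$ and $r\notin\mathbb N$. Let $1\le m\le k$ be an integer. Every interval of length $3\pi/L$ far enough to the right contains a point $\lambda$ at which $\|(i\lambda-\mathcal A)^{-1}\|\ge c\lambda^{2m}$.*

*Proof.* We construct a clamped standing wave that is maintained by a force of size $h^m$ acting through $\mathcal B$. We use Lemma 3.3 with $n=m+1$.

*Step 1: the frequencies.* Let $c_0=\frac12|\sin r\pi|>0$. Of any two consecutive integers, at least one, say $j$, satisfies $|\sin rj\pi|\ge c_0$. For large such $j$, we let $\lambda$ range over

$$I_j=\{\lambda:\ |\lambda L-j\pi|\le c_0/(2r)\}.$$

On $I_j$ we have $|\sin r\lambda L|\ge c_0/2$.

*Step 2: the axial wave.* Put

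$$X^0=\operatorname{Im}\big(X^{\rm a}_+/\omega^{\rm a}_+(0)\big)=\sin(\lambda x)\,\mathbf e_3+O(h),\qquad d=\omega^0(L),\qquad \eta=h^m+h^2|d|.$$

Then $\omega^0(0)=0$, and $\psi^0=O(h^m)$ on $S$. Since $z$ is imaginary, the real parts of $\Phi_\xi(z)$ and $\Psi_\xi(z)$ are $O(h^2)$. Their imaginary parts are $O(h^{m-1})$ and $O(h^m)$ respectively, because $m\le k$. By (10),

$$\varphi^0(\xi)=O(\eta/h),\qquad \psi^0(\xi)=O(\eta),\qquad \xi\in\{0,L\}.\tag{12}$$

*Step 3: five boundary conditions.* Set

$$X^1=\operatorname{Re}X^{\rm s}_+,\quad X^2=\operatorname{Im}X^{\rm s}_+,\quad X^3=\operatorname{Re}X^{\rm b}_+,\quad X^4=\operatorname{Re}X^{\rm a}_+.$$

Let $K(\cdot,y)$ solve (4) with $K(y,y)=0$ and $\partial_xK(y,y)=\lambda\mathbf e_2$. Comparing it with $\operatorname{Im}(e^{-i\lambda y}X^{\rm b}_+)$ by (6), we get $K(x,y)=\sin(\lambda(x-y))\,\mathbf e_2+O(h)$. Define

$$X^5(x)=\int_0^xa(y)\sin(\lambda(L-y))\,K(x,y)\,dy.$$

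This function is in $H^2$, is uniformly bounded, and satisfies

$$(\mathcal L-\lambda^2)X^5=-\lambda a\sin(\lambda(L-x))\,\mathbf e_2.$$

Moreover $X^5(0)=0$, the components $\varphi^5,\omega^5$ are $O(h)$, and $\psi^5(L)\to\frac12\int_0^La$.

We seek $X=X^0+\sum_{i=1}^5c_iX^i$ with

$$\varphi(0)=\varphi(L)=0,\qquad \psi(0)=\omega(0)=\psi(L)=0.$$

Group the unknowns as $(c_1,c_2)$ and $(c_3,c_4,c_5)$. The off-diagonal blocks of this real linear system are $O(h)$. Up to $o(1)$, its diagonal blocks are

$$\begin{pmatrix}1&0\\ \cos r\lambda L&\sin r\lambda L\end{pmatrix},\qquad \begin{pmatrix}1&0&0\\0&1&0\\ \cos\lambda L&0&\frac12\int_0^La\end{pmatrix}.$$

Both have bounded inverses on $I_j$. So there is a unique solution, continuous in $\lambda$, and (12) gives

$$c_1,c_2=O(\eta/h),\qquad c_3,c_4,c_5=O(\eta).$$

Consequently $\omega=\omega^0+O(\eta)$ on $[0,L]$, and $\psi=O(\eta)$ on $S$.

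*Step 4: the last boundary condition.* The real number $\omega(L)=\sin\lambda L+O(h)$ has opposite signs at the two ends of $I_j$. Choose $\lambda\in I_j$ at which it vanishes. Then $|d|\le C\eta$, and hence $\eta\le Ch^m$.

Now $U=(zX,X)$ belongs to $D(\mathcal A)$, and $\|U\|_{\mathcal H}\ge\|\omega\|\ge c$. Also

$$(i\lambda-\mathcal A)U=\mathcal Bg,\qquad g=\sqrt a\,\big(\psi+ibc_5\sin(\lambda(L-x))\big),\qquad \|g\|\le Ch^m.$$

Since $\dim\mathcal N<\infty$, the resolvent $R=(i\lambda-\mathcal A)^{-1}$ exists for large $\lambda$. The dissipation identity for $\mathcal A^*=-\mathcal A_0-\mathcal B\mathcal B^*$ gives $\|R\mathcal B\|^2=\|\mathcal B^*R^*\|^2\le\|R\|$. Thus $c\le\|U\|_{\mathcal H}\le Ch^m\|R\|^{1/2}$. □

**Proof of Theorem 2.2.** We use Theorem 2.4 of Borichev and Tomilov [5]. It states that if a bounded semigroup on a Hilbert space has generator $A$, with $i\mathbb R\subset\rho(A)$ and $\|(i\lambda-A)^{-1}\|=O(|\lambda|^\alpha)$, then $\|e^{tA}A^{-1}\|=O(t^{-1/\alpha})$.

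If $k<\infty$, Lemma 4.2 and the compactness of the resolvent give $\dim\mathcal N<\infty$. The quoted theorem, applied on $\mathcal N^\perp$ with $\alpha=2k$, proves part 1.

For part 2, the resolvent is $O(1/\lambda)$ on the finite-dimensional space $\mathcal N$. So the lower bound of Lemma 4.3 holds on $\mathcal N^\perp$. At each frequency $\lambda$ given by that lemma, there is a unit vector $U_0\in D(\mathcal A)\cap\mathcal N^\perp$ with $\|(i\lambda-\mathcal A)U_0\|_{\mathcal H}\le C\lambda^{-2m}$. It satisfies

$$\|U_0\|_{D(\mathcal A)}\le C\lambda,\qquad \|e^{t\mathcal A}U_0-e^{i\lambda t}U_0\|_{\mathcal H}\le Ct\lambda^{-2m}.$$

Given $t\ge1$, choose such a frequency in $[C't^{1/(2m)},\,C't^{1/(2m)}+3\pi/L]$, where $C'$ is a large constant. Then $\|e^{t\mathcal A}U_0\|_{\mathcal H}\ge\frac12$, so $\mathcal E(t)\ge c\lambda^{-2}\ge c_mt^{-1/m}$.

Part 3 follows from (9), since the coefficient of $z$ in $\Psi_\xi$ is $P_1(\xi)$. □

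## 5. Stability of every curved shape

To prove Theorem 2.1, we must show that, generically, the index is finite and $\mathcal N=\{0\}$. We begin with the index, regarding $\mu$ and $\kappa$ as independent variables. By (8), each of $F_j,P_j,W_j$ is a polynomial in $\mu$, $\kappa$ and $(1-\kappa)^{-1}$, of degree bounded independently of $l$.

**Lemma 5.1.** *For $j\ge1$, the coefficient of $z^j$ in $\Psi_\xi$ equals*

$$\frac{2\nu^j}{(j-1)!}\int_{x_0}^{\xi}(\xi-y)^{j-1}l(y)\,dy$$

*plus a polynomial of degree at most $j-1$ in $\mu$.*

*Proof.* All degrees refer to $\mu$. Induction in (8) shows that, for $j\ge1$,

$$\deg P_j\le j,\qquad \deg F_j\le j-1,\qquad \deg W_j\le j-1.$$

Let $j\ge2$. Modulo terms of degree at most $j-2$, we have $G_{j-1}\equiv P_{j-1}$ and $F_j\equiv\frac{\kappa}{1-\kappa}P_{j-1}$. The second equation of (8) then gives $P_j'\equiv\nu P_{j-1}$ modulo degree at most $j-1$. Starting from (9) and integrating repeatedly from $x_0$, we obtain the stated expression for $P_j(\xi)$.

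For $i\ge1$, the coefficient of $z^i$ in $1/W$ has degree at most $i-1$. So division by $W$ does not change the term of degree $j$. □

We turn to undamped modes. On a straight part of the beam, a longitudinal wave has $\psi=0$, so local unique continuation fails. We shall instead follow the undamped modes as $\kappa$ varies in the complex plane.

Put $\Lambda=\lambda^2$, $s=1/\kappa$, $Q=\kappa\gamma$ and $M=b\psi'$. Equation (4) becomes

$$
\begin{aligned}
\varphi'&=sQ-\psi-l\omega,&\psi'&=M/b,&\omega'&=N+l\varphi,\\
Q'&=-lN-\Lambda\varphi,&M'&=Q-b\Lambda\psi,&N'&=lQ-\Lambda\omega.
\end{aligned}\tag{13}
$$

For fixed $b>0$, this system makes sense for all $(\Lambda,s)\in\mathbb C^2$. Call a nonzero solution *invisible* if $X(0)=X(L)=0$ and $\psi=0$ on $S$. Let $Z\subset\mathbb C^2$ be the set of pairs $(\Lambda,s)$ admitting an invisible solution. For $s=1/\kappa$, the number $i\lambda\in i\mathbb R$ is an eigenvalue of $\mathcal A$ exactly when $(\lambda^2,s)\in Z$.

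For an invisible solution, (13) shows that $X\not\equiv0$. Integration by parts gives

$$\Lambda\|X\|_b^2=\bar s\,\|Q\|^2+\|N\|^2+b^{-1}\|M\|^2,\tag{14}$$

and therefore

$$\operatorname{Im}\Lambda\;\|X\|_b^2=-\operatorname{Im}s\;\|Q\|^2.\tag{15}$$

Since $S$ has no isolated point, all derivatives of $\psi$ vanish on $S$. Hence

$$Q=b(\psi''+\Lambda\psi)=0\quad\text{on }S.\tag{16}$$

**Lemma 5.2.** *If an invisible solution has $Q\equiv0$, then $l\equiv0$.*

*Proof.* We have $\psi''+\Lambda\psi=0$ and $\psi(x_0)=\psi'(x_0)=0$, so $\psi\equiv0$. Put

$$\mathbf t=(\cos\theta,\sin\theta),\qquad \mathbf n=(-\sin\theta,\cos\theta),\qquad \mathbf u=\omega\mathbf t+\varphi\mathbf n.$$

By (13), $\mathbf u'=N\mathbf t$ and $\mathbf u''=-\Lambda\mathbf u$. Since $\mathbf u(0)=0$ and $\mathbf u\not\equiv0$, we get $N(0)\ne0$ and

$$N(x)\,\mathbf t(x)=N(0)\cos(\sqrt\Lambda\,x)\,\mathbf t(0).$$

So $\mathbf t(x)$ is parallel to $\mathbf t(0)$ outside a finite set. By continuity, $\theta$ is constant. □

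**Lemma 5.3.** *Let $l\not\equiv0$ and fix $b>0$. If $\dim\mathcal N<\infty$ for all but countably many $\kappa\in(0,1)$, then $\mathcal N=\{0\}$ for all but countably many $\kappa\in(0,1)$.*

*Proof.* The solutions of (13) with $X(0)=0$ are parametrized by $(Q,M,N)(0)\in\mathbb C^3$. The conditions $X(L)=0$ and $\psi(x)=0$, $x\in S$, are linear in this vector, with coefficients entire in $(\Lambda,s)$. Thus $Z$ is the common zero set of a family of $3\times3$ minors, and is an analytic set. By (15), it contains no line $\{s=\text{const}\}$. It suffices to prove that $Z$ is discrete.

Suppose it is not. Then $Z$ contains a curve. Since the second Cousin problem is solvable in $\mathbb C^2$, this curve is the zero set of an entire function $g$. For every $s$ we have $g(\cdot,s)\not\equiv0$. Let $n(s)\le\infty$ be the number of its zeros $\Lambda_j(s)$, counted with multiplicity.

*Step 1: the curve has finitely many sheets.* This step is a classical fact on exceptional values of entire functions of two variables (see Ronkin [11]). We include a proof.

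By hypothesis and (14), $n(s)<\infty$ for all but countably many real $s>1$. A countable union of polar sets is polar, so $\{n\le d\}$ is nonpolar for some integer $d$. Consider

$$v(s)=\inf_{u>0}\Big[\frac1{2\pi}\int_0^{2\pi}\log|g(e^{u+i\alpha},s)|\,d\alpha-\big(d+\tfrac12\big)u\Big].$$

By Jensen's formula, $v(s)=-\infty$ exactly when $n(s)\le d$. Kiselman's minimum principle [8] states that if a function is plurisubharmonic on $\mathbb C\times\{\operatorname{Re}w>0\}$ and independent of $\operatorname{Im}w$, then its infimum over $w$ is subharmonic or identically $-\infty$. It applies with $u=\operatorname{Re}w$ and gives $v\equiv-\infty$. So $n$ is bounded, and we redefine $d=\max n\ge1$.

By Rouché's theorem, $\Omega=\{n=d\}$ is open, and the symmetric functions of the $\Lambda_j$ are holomorphic there. Given $s_0\in\mathbb C$, choose $\Lambda_*$ with $g(\Lambda_*,s_0)\ne0$. Near $s_0$ the numbers $(\Lambda_j-\Lambda_*)^{-1}$ are bounded. Their product on $\Omega$, extended by zero elsewhere, is continuous near $s_0$, because a zero escapes to infinity whenever $s$ approaches $\partial\Omega$. By Radó's theorem it is holomorphic. Hence $\mathbb C\setminus\Omega$ is discrete.

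The elementary symmetric functions of the $(\Lambda_j-\Lambda_*)^{-1}$ are bounded, so they extend holomorphically across $s_0$. Consequently, if $s_0\notin\Omega$, some zero has a Puiseux expansion

$$\Lambda(s)\sim c_*(s-s_0)^{-\beta},\qquad c_*\ne0,\quad\beta>0.\tag{17}$$

*Step 2: no zero escapes to infinity.* Suppose that (17) holds. The determinations of this branch take all large complex values near $s_0$. By (15), $s_0$ must therefore be real. Again by (15), $\operatorname{Im}(c_*e^{-i\beta\alpha})\le0$ for $0\le\alpha\le\pi$, with equality at both ends. This forces $c_*>0$ and $\beta=1$.

Take $s=s_0+\tau$, where $\tau=i\epsilon$ and $\epsilon\downarrow0$. Choose corresponding invisible solutions with $\|X\|_b=1$. From (17), (15) and (14),

$$\tau\Lambda\to c_*,\qquad \|\tau Q\|^2\to c_*,\qquad \|\tau N\|=O(1).$$

The equation for $Q'$ then shows that $\tau Q$ is bounded in $H^1$. Along a subsequence, $\tau Q\to q$ uniformly and $X\rightharpoonup(\varphi_*,\psi_*,\omega_*)$ in $L^2$. We have $q\not\equiv0$, and $q=0$ on $S$ by (16).

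Both $\tau N=\tau(\omega'-l\varphi)$ and $\tau M=b\tau\psi'$ tend to zero in distributions. Multiplying the second line of (13) by $\tau$ and passing to the limit, we find

$$q'=-c_*\varphi_*,\qquad q=bc_*\psi_*,\qquad lq=c_*\omega_*.$$

The first equation of (13), multiplied by $\tau$, gives $s_0q=0$. So $s_0=0$ and $s=\tau$. The same equation, without the multiplication, now gives $q=\varphi_*'+\psi_*+l\omega_*$. Combining these relations,

$$q''=(b^{-1}+l^2-c_*)\,q.$$

Thus $q$ is smooth. It vanishes on $S$, so $q(x_0)=q'(x_0)=0$ and $q\equiv0$. This contradiction proves that $\Omega=\mathbb C$.

*Step 3: the sum of the zeros is constant.* The function $T(s)=\sum_{j=1}^d\Lambda_j(s)$ is now entire. By (15), it is real on $\mathbb R$ and $\operatorname{Im}T\le0$ in the upper half-plane. The Nevanlinna representation of $-T$ then has zero measure, so $T(s)=T(0)-T_1s$ with $T_1\ge0$. By (14), $T(s)\ge0$ for all $s>0$. Hence $T_1=0$.

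At $s=i$, the numbers $\operatorname{Im}\Lambda_j$ are nonpositive and their sum is zero. So they all vanish, and (15) provides an invisible solution with $Q\equiv0$. This contradicts Lemma 5.2. □

**Proof of Theorem 2.1.** Choose an end $\xi$ such that $l\not\equiv0$ on the nondegenerate interval $J$ between $x_0$ and $\xi$. The function $(\xi-y)^2$ is strictly monotone on $J$, so polynomials in it are dense in $C(J)$. Hence there is an integer $p\ge0$ with

$$\int_J(\xi-y)^{2p}\,l(y)\,dy\ne0.$$

If $l$ changes sign at most $n$ times, there is a nonzero polynomial $\Pi$ of degree at most $n$ with $\Pi((\xi-y)^2)\,l(y)\ge0$ on $J$. In that case we can take $p\le n$.

Put $m=2p+1$, and let $\Delta(b,\kappa)$ be the coefficient of $z^m$ in $\Psi_\xi$, with $\mu=\kappa/b$. By Lemma 5.1, $\Delta(b,\frac12)$ is a nonzero polynomial in $1/b$. Let $\Sigma$ be the finite set of $b>0$ at which it vanishes.

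For $b\notin\Sigma$, the function $\Delta(b,\cdot)$ is rational and nonzero. Hence $k\le m$ for all but finitely many $\kappa\in(0,1)$. If $\theta$ is not constant on $S\cup\{0,L\}$, part 3 of Theorem 2.2 gives the same conclusion with $m=1$ and $\Sigma=\emptyset$.

By part 1 of Theorem 2.2, the hypothesis of Lemma 5.3 holds. So $\mathcal N=\{0\}$ and $k\le m$ for all but countably many $\kappa$. We also discard the values $\kappa=j^{-2}$, $j\in\mathbb N$. Theorem 2.2 then gives both bounds on $\mathcal E$. Since the semigroup is contractive and $D(\mathcal A)$ is dense, the energy of every solution tends to zero. □

**Proof of Corollary 2.3.** The function $\theta$ is analytic and nonconstant, so it is not constant on $S$. Thus $k=1$. An invisible solution would be analytic, so (16) would give $Q\equiv0$, contrary to Lemma 5.2. Hence $\mathcal N=\{0\}$, and Theorem 2.2 applies. □

**Proof of Theorem 2.4.** Equation (4) is invariant under

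$$(l,\varphi,\psi,\omega)\mapsto(-l,-\varphi,-\psi,\omega).$$

We combine this symmetry with the Borsuk–Ulam theorem: a continuous odd map from the unit sphere of $\mathbb R^{n+1}$ to $\mathbb R^n$ has a zero.

For part 1, choose $[\alpha,\beta]\subset(0,L)\setminus S$ with $\alpha<\beta$, and let $l\in C_c^\infty(\alpha,\beta)$. On the component of $[0,L]\setminus(\alpha,\beta)$ that contains $x_0$, the axial series is $(0,0,1)$. Let $\xi$ be the end of the beam in the other component.

The map sending $l$ to the function $(b,\kappa)\mapsto(P_1(\xi),\dots,P_m(\xi))$ is odd. It takes values in a fixed finite-dimensional space, and is continuous on each finite-dimensional space of curvatures. So it vanishes at some $l\not\equiv0$. For this $l$, induction in (8) gives $F_j=P_j=0$ for $j\le m$ on the second component too. Hence $k>m$ for all $b$ and $\kappa$.

For part 2, let $l\in C_c^\infty(1,2)$, and let $X$ be the solution of (4) on $[0,\infty)$ that equals $(0,0,\sin\lambda x)$ on $[0,1]$. The map $l\mapsto(\varphi,\varphi',\psi,\psi')(2)$ is continuous and odd, so it vanishes at some $l\not\equiv0$. For this $l$ and $x\ge2$, we have $\varphi=\psi=0$ and $\omega''+\lambda^2\omega=0$. Take for $L$ any zero of $\omega$ in $(2,\infty)$. Then $(X,i\lambda X)$ is an undamped mode. □

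**Remark 5.4.** The equality of the longitudinal and rotation speeds in (3) is essential for Theorem 2.1. Suppose instead that $\rho_2=\varrho b$ with $\varrho\ne1$, and that $l$ vanishes near $S\cup\{0,L\}$. For $\sigma=1$, the left side of the second equation of (7) becomes $(\varrho-1)P$. By induction, all $F_j$ and $P_j$ then vanish outside $\operatorname{supp}l$. Truncate the series, divide by $W(0,z)$, take the imaginary part of the resulting wave, and choose $\lambda$ so that its third component vanishes at $L$. This gives clamped quasimodes of arbitrarily high order with $a\psi=0$, which rules out any uniform polynomial rate.
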